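# Counting Norm-Corrected Pieces for Radiant and Co-Radiant Sets: Sharp Exponents and the Cost of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $n$-dimensional normed space, $2\le n<\infty$, we study the worst-case number of superlevels of norm-corrected axial or normlinear functions needed for an outer $\eta$-approximation of a closed co-radiant set, or of a closed radiant subset of the unit ball. For norms that are smooth of power type $p\in(1,2]$, this number is at least of order $\eta^{-\kappa}$, where
$$
\kappa=\max\{1,p-1/p\}\ \ (n=2),\qquad \kappa=\max\{2,2p-1\}\ \ (n=3),\qquad \kappa=(n-1)\max\{1,3-3/p\}\ \ (n\ge4).
$$
Norms with uniformly bounded smoothness constants attain all three orders. If $n=2$ or $p=2$, one norm serves for every $\eta$, and the lower bound extends to the canonical generators of every convex directionally fine family. In the remaining cases our extremal norm depends on $\eta$.

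No norm improves on the order $\eta^{-(n-1)}$. This order is compatible with a uniform smoothness bound of power type $p$ exactly when $p\le(1+\sqrt5)/2$ in the plane, and $p\le3/2$ in higher dimensions. Without such a bound, a dense set of strictly convex norms attains it at all scales.

## 1. Introduction

García-Castaño and Melguizo-Padial [1] separate radiant and co-radiant sets by superlevels of the functions
$$
P=\frac{\alpha\varphi-\|\cdot\|}{\ell},
$$
where $\varphi$ is a generator of a directionally fine family of cones. Level $1$, with $\alpha>1$, gives co-radiant pieces. Level $-1$, with $0\le\alpha<1$, gives bounded radiant pieces. Their finite separation and approximation results select pieces by compactness, and they leave the number of pieces open [1, Section 10].

Here the norm has two roles: it measures the error, and it is the correcting term in $P$. The first role changes only constants in finite dimensions. The second changes the exponent. Covering the unit sphere at scale $\eta$ takes about $\eta^{-(n-1)}$ sets. We show that the Euclidean norm needs about $\eta^{-3(n-1)/2}$ pieces and a polyhedral norm at least a multiple of $\eta^{-2(n-1)}$, while suitable strictly convex norms need only $O(\eta^{-(n-1)})$.

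Our main result determines how far renorming can reduce the count when the norm must remain smooth of power type $p$. For axial and normlinear pieces the optimal exponent is
$$
\kappa(n,p)=\begin{cases}\max\{1,\ p-1/p\},&n=2,\\ \max\{2,\ 2p-1\},&n=3,\\ (n-1)\max\{1,\ 3-3/p\},&n\ge4.\end{cases}\tag{1.1}
$$
It is the same at both levels, and no regularity of the radial profile is assumed. The Euclidean norm is therefore optimal in order among norms with Lipschitz derivative on the sphere, but it is not optimal for any $p<2$. In the plane, smoothness costs nothing until $p$ exceeds the golden ratio. For $n\ge3$ and $p<2$, the optimization is over norms with a fixed smoothness constant, and the norm may depend on the accuracy.

The lower bounds are obtained on the dual sphere. When $n\ge3$ they use an average over two-dimensional quotients. The extremal norms are built from Cantor measures.

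Section 2 defines the counts, and Section 3 relates them to coverings of the sphere. Section 4 contains the lower bounds and Section 5 the constructions. Section 6 assembles the sharp results. Section 7 compares them with earlier work, and Section 8 lists what remains open.

## 2. Pieces and smoothness

This section introduces the pieces, the quantities to be estimated, and the smoothness condition.

Throughout, $X$ is a real normed space of finite dimension $n=d+1\ge2$, with unit ball $B_X$ and unit sphere $S_X$. Balls $B(x,r)$ are closed. A *norming pair* is a pair $(u,f)\in S_X\times S_{X^*}$ with $f(u)=1$. For $1<p\le2$ put
$$
\gamma=p-1,\qquad q=\frac{p}{p-1},\qquad\text{so that}\qquad q=1+\frac1\gamma,\quad \gamma=\frac pq,\quad \frac{p+1}{q}=p-\frac1p .
$$
Unless stated otherwise, the positive constants $c,C$ depend only on $n$, $p$ and the constant $K$ of Definition 2.3, when these are present. The same applies to the phrases "small $\eta$" and "small $\varepsilon$".

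We use three elementary facts.

- **(F1)** For nonzero $x,a$, one has $\big\|x/\|x\|-a/\|a\|\big\|\le2\|x-a\|/\|a\|$.
- **(F2)** If $\varphi:X\to\mathbb R$ is superlinear and $\beta>0$, then $\{y\in S_X:\varphi(y)\ge\beta\}$ is connected. Indeed, it is the radial projection of the convex set $\{x\in B_X:\varphi(x)\ge\beta\}$.
- **(F3)** The measure $\sigma(A)=\operatorname{vol}([0,1]A)/\operatorname{vol}(B_X)$ on $S_X$ satisfies $cr^d\le\sigma(S_X\cap B(v,r))\le Cr^d$ for $v\in S_X$ and $0<r\le1$. We also use it on $S_{X^*}$.

**Definition 2.1.** A *generator with axis* $u\in S_X$ is a superlinear function $\varphi:X\to\mathbb R$ such that $\varphi\le\|\cdot\|$ and $\varphi(x+tu)=\varphi(x)+t$ for all $x\in X$, $t\in\mathbb R$. It is *axial* if
$$
\varphi(x)=f(x)-\theta\|x-f(x)u\|
$$
for a norming pair $(u,f)$ and some $\theta\ge0$. Put $\Delta=\|\cdot\|-\varphi$. The *positive* and *negative pieces* of $\varphi$ are the sets
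$$
\{x:\|x\|-\tau\Delta(x)\ge s\}\quad(\tau\ge1,\ s>0),\qquad \{x:\|x\|+\tau\Delta(x)\le s\}\quad(\tau\ge0,\ s>0).
$$

Note that $\Delta\ge0$, $\Delta(u)=0$ and $\Delta(-u)=2$. The pieces are the sets $\{P\ge1\}$ for $\alpha>1$ and $\{P\ge-1\}$ for $0\le\alpha<1$, with $\tau=\alpha/|\alpha-1|$ and $s=\ell/|\alpha-1|$. The positive pieces with $\tau=1$ are the uncorrected superlevels $\{\varphi\ge s\}$.

By [1, Proposition 3.1], the canonical generator of every localized convex cone satisfies Definition 2.1. The case $\theta>0$ gives the axial functions of [1]. The case $\theta=0$ gives normlinear functions $P$, as in [3].

A set $D$ is *co-radiant* if $tD\subset D$ for $t\ge1$, and a set $R$ is *radiant* if $tR\subset R$ for $0\le t\le1$. For closed co-radiant $D$ with $0\notin D$, the neighbourhood of [1, Definition 7.1] is $D_\eta=\bigcup_{a\in D}B(a,\eta\|a\|)$.

**Definition 2.2.** Let $0<\eta<1$. Denote by $N_X^+(\eta)$ the least $m$ with the following property. For every nonempty closed co-radiant $D$ with $0\notin D$ and compact set of directions, some union $G$ of at most $m$ positive axial pieces satisfies
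$$
D\subset\operatorname{int}G\subset G\subset D_\eta .
$$
Denote by $N_X^-(\eta)$ the least $m$ such that, for every nonempty closed radiant $R\subset B_X$, some union $G$ of at most $m$ negative axial pieces satisfies
$$
R\subset\operatorname{int}G\subset G\subset R+\eta B_X .
$$
When all generators are allowed, write $\widetilde N_X^\pm(\eta)$.

These functions are nonincreasing in $\eta$, and $\widetilde N_X^\pm\le N_X^\pm$. A statement containing $\pm$ is asserted for both signs.

**Definition 2.3.** The space $X$ is *$(p,K)$-smooth* if every norming pair $(u,f)$ satisfies
$$
\|x\|-f(x)\le K\|x-u\|^p,\qquad\forall x\in X.\tag{2.1}
$$

This is a standard form of smoothness of power type $p$. It forces $f$ to be the derivative $Ju$ of the norm at $u$. At the cost of enlarging $K$, it suffices to check (2.1) for one $f$ at each $u$ and for $x\in S_X$. To see this, use (F1) when $\|x-u\|\le1/2$, and the bound $\|x\|-f(x)\le2\|x-u\|$ otherwise.

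**Lemma 2.1.** *If $X$ is $(p,K)$-smooth, then $J:S_X\to S_{X^*}$ is continuous and onto, and*
$$
\|Jv-f\|\le(1+K)(1-f(v))^{1/q},\qquad\forall v\in S_X,\ \forall f\in S_{X^*}.\tag{2.2}
$$
*Every generator with axis $u$ satisfies $\varphi\le Ju$.*

*Proof.* For $z\in S_X$ and $t>0$,
$$
f(v)+tf(z)\le\|v+tz\|\le1+tJv(z)+Kt^p .
$$
Taking $t=(1-f(v))^{1/p}$, or letting $t\downarrow0$ if $f(v)=1$, gives (2.2). Continuity follows from (2.2), and surjectivity from norm attainment. Finally, $\varphi(x)=(\varphi(u+tx)-1)/t\le(\|u+tx\|-1)/t$, and we let $t\downarrow0$. ∎

## 3. Reduction to coverings of the sphere

The two lemmas of this section remove the sets $D$ and $R$ from the problem. The first turns a covering of the sphere into approximations, and the second goes in the opposite direction.

**Definition 3.1.** For $f\in S_{X^*}$ and $h>0$, put $S(f,h)=\{v\in S_X:f(v)\ge1-h\}$. A set $T\subset S_X$ is an *$\varepsilon$-core* if, for some $f$ and $h$,
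$$
T\subset S(f,\varepsilon h),\qquad\operatorname{diam}S(f,h)\le\varepsilon .
$$
Let $M_X(\varepsilon)$ be the least number of $\varepsilon$-cores covering $S_X$.

An $\varepsilon$-core is also an $\varepsilon'$-core for every $\varepsilon'>\varepsilon$.

**Lemma 3.1.** *For $0<\varepsilon<1/5$, one has $N_X^\pm(5\varepsilon)\le M_X(\varepsilon)$. The pieces may all be taken with $\theta=0$, or all with $\theta>0$.*

*Proof.* We attach at most one piece to each member of a covering by cores. Enlarge the core to $T=S(f,\varepsilon h)$, and choose $u\in S_X$ with $f(u)=1$.

Every point of $B_X$ lies on a chord parallel to $\ker f$. Hence $\{x\in B_X:f(x)\ge1-h\}$ is the convex hull of $S(f,h)$, and has diameter at most $\varepsilon$. In particular $h\le\varepsilon$. Take $\varphi=f$ and $\tau=1/h$. Then $\tau\Delta\le\varepsilon\|\cdot\|$ on $\operatorname{cone}T$.

For the positive level, discard $T$ if $D\cap\operatorname{cone}T$ is empty. Otherwise let $rv$, with $v\in T$, be a point of least norm in this closed set. Put $s=(1-2\varepsilon)r$. On $D\cap\operatorname{cone}T$ one has $\|x\|-\tau\Delta(x)\ge(1-\varepsilon)r>s$. Conversely, a point $x$ of the piece satisfies $\|x\|\ge s$ and $x/\|x\|\in S(f,h)$. The point $a=\max\{\|x\|,r\}v$ belongs to $D$, and
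$$
\|x-a\|\le\varepsilon\|x\|+2\varepsilon r\le3\varepsilon\|a\|.
$$

For the negative level, let $rv$, with $v\in T$ and $0\le r\le1$, have greatest norm in $R\cap\operatorname{cone}T$. Put $s=r+2\varepsilon\le3/2$. On $R\cap\operatorname{cone}T$ one has $\|x\|+\tau\Delta(x)\le(1+\varepsilon)r<s$. Conversely, let $x$ belong to the piece, and put $y=x+(s-\|x\|)u$. Then $\|y\|\le s$ and $f(y)=s-\Delta(x)\ge(1-h)s$. Therefore $\big\|x-\|x\|u\big\|=\|y-su\|\le\varepsilon s$. The point $a=\min\{\|x\|,r\}v$ belongs to $R$, and
$$
\|x-a\|\le2\varepsilon s+2\varepsilon\le5\varepsilon .
$$

The strict inequalities give the inclusions in the interior. Finally, passing to $0<\theta<\varepsilon h/2$ shrinks the pieces and increases $\tau\Delta$ by at most $2\tau\theta\|\cdot\|$, where $2\tau\theta<\varepsilon$. The strict inequalities persist. ∎

**Lemma 3.2.** *Let $0<\eta\le1/10$. There are $m\le C\widetilde N_X^\pm(\eta)$ generators $\varphi_i$, with axes $u_i$ and numbers $\tau_i>0$, such that the sets*
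$$
T_i=\{v\in S_X:\tau_i\Delta_i(v)\le\eta\}
$$
*cover $S_X$ and*
$$
\{y\in S_X:\tau_i\Delta_i(y)\le1/4\}\subset B(u_i,8\eta).\tag{3.1}
$$
*The same holds with $m\le CN_X^\pm(\eta)$ and axial generators.*

*Proof.* Take a maximal $\eta$-separated subset of $S_X$. By volume comparison and greedy colouring, split it into at most $C$ classes, each of diameter at most $1$ and with mutual distances greater than $8\eta$. For each class $Z$, put
$$
\Sigma=S_X\cap\bigcup_{z\in Z}B(z,\eta),\qquad D=[1,\infty)\Sigma,\qquad R=[0,1]\Sigma .
$$
Approximate $D$ or $R$, according to the sign, and retain the pieces that meet $\Sigma$. Since the sets $\Sigma$ cover $S_X$, so do the retained pieces of all classes.

Fix a retained piece $G$, and note that $su\in G$. In the positive case this gives $s\ge1-\eta$. In the negative case it gives $s\le1+\eta$, and $s\ge1$ because $G$ meets $S_X$. In both cases $\tau\Delta\le\eta$ on $G\cap S_X$. This proves the covering assertion.

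Now let $y\in S_X$ satisfy $\tau\Delta(y)\le1/2$. In the positive case $2sy\in G\subset D_\eta$. In the negative case $\frac23y\in G\subset R+\eta B_X$. By (F1), $\operatorname{dist}(y,\Sigma)\le3\eta$. Thus $y$ lies in the union of the pairwise disjoint balls $B(z,4\eta)$, $z\in Z$.

This union contains $u$ and has diameter less than $2$, so it omits $-u$. Hence $2\tau=\tau\Delta(-u)>1/2$. The left side of (3.1) is therefore $\{y\in S_X:\varphi(y)\ge1-1/(4\tau)\}$ with a positive level, and it is connected by (F2). It lies in one of the balls and contains $u$. This proves (3.1). ∎

## 4. Lower bounds

We first prove a bound for arbitrary generators. We then strengthen it for axial generators when $n\ge3$.

**Theorem 4.1.** *For every $X$ and small $\eta$, one has $\widetilde N_X^\pm(\eta)\ge c\eta^{-d}$. If $X$ is $(p,K)$-smooth, then also*
$$
\widetilde N_X^\pm(\eta)\ge c\eta^{-d(p-1/p)}.
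$$

*Proof.* Use the covering of Lemma 3.2. Since $T_i\subset B(u_i,8\eta)$, the first assertion follows from (F3).

For the second, fix $i$, omit the index, and put $f=Ju$. We claim that
$$
1-f(v)\le C\eta^{p+1},\qquad\forall v\in T.\tag{4.1}
$$
Let $t=\|v-u\|\le8\eta$. If $t\le128\eta^2$, then (2.1) gives $1-f(v)\le C\eta^{2p}$, which suffices.

Otherwise put $k=16\eta/t\ge2$ and $y=u+k(v-u)$. Then $\|y\|\ge k-(k-1)=1$ and $f(y)\le1$. By (2.1), $\|y\|\le1+K(16\eta)^p$. For small $\eta$ it follows that $\big\|y/\|y\|-u\big\|>8\eta$, so (3.1) gives $\tau\Delta(y)>1/4$. The translation identity gives $\varphi(y)=1-k\Delta(v)$, that is,
$$
\Delta(y)=\|y\|-1+k\Delta(v).\tag{4.2}
$$
Consequently,
$$
\Delta(v)\le\frac\eta\tau\le4\eta\Delta(y)\le C\eta^{p+1}+\frac{64\eta^2}{t}\Delta(v)\le C\eta^{p+1}+\frac12\Delta(v).
$$
Since $1-f(v)\le\Delta(v)$ by Lemma 2.1, this proves (4.1).

By (2.2), each $J(T_i)$ lies in a ball of radius $C\eta^{(p+1)/q}=C\eta^{p-1/p}$ centred on $S_{X^*}$. These sets cover $S_{X^*}$, and (F3) completes the proof. ∎

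**Remark 4.1.** A polyhedral norm satisfies $\widetilde N_X^\pm(\eta)\ge c\eta^{-2d}$ for small $\eta$, with constants depending on the norm. Fix a compact set of positive measure in the relative interior of a facet. If $T$ meets it, the norm is linear on $B(u,16\eta)$. For $v\in T\setminus\{u\}$, the point $y$ above then has norm one. Now (3.1) and (4.2) give $1/4<k\tau\Delta(v)\le16\eta^2/t$. Hence $T\subset B(u,64\eta^2)$, and (F3) applies.

An axial piece carries more information. Either its image under $J$ is very small, or that image lies well inside a ball of functionals that all attain their norm near the axis.

**Lemma 4.1.** *Let $X$ be $(p,K)$-smooth, let $\eta$ be small, and put $\rho_0=\eta^{2\gamma}$. Let $T,u,\tau$ come from an axial generator in Lemma 3.2, and put $f=Ju$. There is $\rho\in[\rho_0,1)$ such that:*

1. *$J(T)\subset B(f,C_1\rho_0^{1/p}\rho^{1/q})$, where $C_1$ depends only on $p$ and $K$;*
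2. *if $\rho>\rho_0$, then $J^{-1}(B(f,\rho))\subset B(u,9\eta)$.*

*Proof.* Write $Qx=x-f(x)u$, so that $\Delta(v)=1-f(v)+\theta\|Qv\|$ on $S_X$. Since $Qv=v-u+(1-f(v))u$, we have $\|Qv\|\le2\|v-u\|$ on $S_X$. For small $\eta$, (2.1) also gives $\|Qv\|\ge\|v-u\|/2$ on $T$. By (2.2), assertion (1) follows once we show that $1-f\le C\eta^2\rho$ on $T$, because $\eta^{2/q}=\rho_0^{1/p}$.

Suppose that $\tau\theta\ge1/(144\eta)$. Then $T\subset B(u,288\eta^2)$, and so $1-f\le C\eta^{2p}=C\eta^2\rho_0$ on $T$. Take $\rho=\rho_0$.

Otherwise put $\rho'=1/(72\eta\tau)$ and $\rho=\max\{\rho',\rho_0\}$. On $T$ we have $1-f\le\eta/\tau=72\eta^2\rho'$. Let $y\in S_X$ satisfy $\|y-u\|=9\eta$; such points exist because $S_X$ is connected. Then $\tau\theta\|Qy\|<1/8$, and (3.1) gives
$$
9\eta\ge1-f(y)>\frac1{8\tau}=9\eta\rho'.
$$
Thus $\rho'<1$.

Let $g\in S_{X^*}$ satisfy $\|g-f\|\le\rho'$. Then $g(u)>0$, and $g(y)-g(u)\le f(y)-1+9\eta\rho'<0$ for every such $y$. The connected set $\{v\in S_X:g(v)\ge g(u)\}$ therefore lies in $B(u,9\eta)$. It contains $J^{-1}(g)$, which proves (2). ∎

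**Theorem 4.2.** *If $n\ge3$ and $X$ is $(p,K)$-smooth, then $N_X^\pm(\eta)\ge c\eta^{-\kappa(n,p)}$ for small $\eta$.*

*Proof.* For $p\le3/2$ we have $\kappa(n,p)=d$, and Theorem 4.1 applies. Assume $p>3/2$. Take the axial covering $T_1,\dots,T_m$ of Lemma 3.2, with $f_i=Ju_i$ and the radii $\rho_i$ of Lemma 4.1.

*Step 1: a covering of the dual sphere.* Define the $1$-Lipschitz function
$$
r(g)=\max\Big\{\rho_0,\ \max_i(\rho_i-\|g-f_i\|)\Big\}\in[\rho_0,1),\qquad g\in S_{X^*}.
$$
Put $\Lambda=\max\{5,(2C_1)^p\}$, and call $i$ *large* if $\rho_i\ge\Lambda\rho_0$. For large $i$, Lemma 4.1(1) gives $J(T_i)\subset B(f_i,\rho_i/2)$, so $r\ge\rho_i/2$ on $J(T_i)$. For every $i$, therefore, $r\ge\rho_i/\Lambda$ on $J(T_i)$. By Lemma 4.1(1) and (F3), each $J(T_i)$ contributes at most $C$ to the integral in
$$
\int_{S_{X^*}}\big(\rho_0^{1/p}r^{1/q}\big)^{-d}\,d\sigma\le Cm .
$$

Choose a maximal family of pairwise disjoint balls $B(g_k,r_k/3)$, where $g_k\in S_{X^*}$ and $r_k=r(g_k)$. The family is finite because $r\ge\rho_0$. By maximality and the Lipschitz property, the balls $B(g_k,r_k)$ cover $S_{X^*}$. Also $r\le2r_k$ on $S_{X^*}\cap B(g_k,r_k)$. Integration over the disjoint balls gives
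$$
\sum_kr_k^d\le C,\qquad\sum_k(r_k/\rho_0)^{d/p}\le Cm.\tag{4.3}
$$

*Step 2: a second covering of $S_X$.* Consider the sets $T_i$ with $i$ not large, together with the sets $J^{-1}(B(g_k,r_k))$ with $r_k>\rho_0$.

They cover $S_X$. Indeed, if $v\in T_i$ with $i$ large and $Jv\in B(g_k,r_k)$, then $2r_k\ge r(Jv)>2\rho_0$.

Each has diameter at most $18\eta$. For the first kind this follows from (3.1). For the second, $r_k>\rho_0$ implies $B(g_k,r_k)\subset B(f_i,\rho_i)$ for some $i$ with $\rho_i>\rho_0$, and Lemma 4.1(2) applies. The images of these sets under $J$ lie in balls of radii $C\rho_0$ and $r_k$, respectively.

*Step 3: averaging over quotients.* Let $E\subset X^*$ be a two-dimensional subspace, and let $\pi:X\to Y$ be the quotient by its annihilator, so that $Y^*=E$. Every $y\in S_Y$ has a preimage $v\in S_X$. A functional in $S_E$ norming $y$ also norms $v$, and hence equals $Jv$. Thus $\pi(J^{-1}(E))\supset S_Y$.

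The set $S_Y$ is connected and has diameter $2$. So at least $1/(9\eta)$ of the sets in Step 2 have images under $J$ that meet $E$.

Choose $E$ uniformly at random, using a Euclidean structure on $X^*$ within a factor $\sqrt n$ of its norm. The probability that $E$ meets a ball of radius $t$ centred on $S_{X^*}$ is at most $Ct^{n-2}=Ct^{d-1}$. Taking expectations yields
$$
\frac c\eta\le m\rho_0^{d-1}+\sum_kr_k^{d-1}.\tag{4.4}
$$

*Step 4: the exponents.* If $d=2$, then $r_k\le\rho_0(r_k/\rho_0)^{2/p}$. By (4.3) and (4.4), $c/\eta\le Cm\rho_0$. Hence $m\ge c\eta^{-(2p-1)}$.

If $d\ge3$, then $\vartheta=q/d<1$ and $d-1=\vartheta d/p+(1-\vartheta)d$. Hölder's inequality and (4.3) give
$$
\sum_kr_k^{d-1}\le C\big(m\rho_0^{d/p}\big)^{q/d}=Cm^{q/d}\eta^2 .
$$
By (4.4), either $m\ge c\eta^{-3d/q}$ or $m\ge c\eta^{-1-2\gamma(d-1)}$. The second bound implies the first, since
$$
1+2\gamma(d-1)-3d/q=(2p-3)(d/q-1)\ge0 .
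$$
Finally, $3d/q=\kappa(n,p)$. ∎

## 5. Extremal norms

We now construct norms that attain the lower bounds. Throughout this section $1<p<2$, and $\varepsilon=2^{-k}$ is small.

A *Cantor copy of length* $\lambda$ is the natural probability measure $\nu$ on the central Cantor set of ratio $2^{-1/\gamma}$ in an interval of length $\lambda$. Its generation $j\ge0$ consists of $2^j$ disjoint closed *cells* of length $\lambda2^{-j/\gamma}$ and mass $2^{-j}$. The product of length and mass is thus $\lambda2^{-jq}$. Every interval $I$ satisfies $\nu(I)\le C(|I|/\lambda)^\gamma$.

For $\lambda\le2^{-j}$, let $\mu_{j,\lambda}$ be the sum of the Cantor copies on $[z,z+\lambda]$, $z\in2^{-j}\mathbb Z$. It gives mass one to each dyadic interval of length $2^{-j}$. Treating $|I|\le2^{-j}$ and $|I|>2^{-j}$ separately, we get
$$
\mu_{j,\lambda}(I)\le C(2^j+\lambda^{-\gamma})|I|^\gamma,\qquad|I|\le2.\tag{5.1}
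$$
For $I=[t_0,t_1]$, write $I^-=[t_0-2\varepsilon,t_1]$ and $I^+=[t_0,t_1+2\varepsilon]$.

The first lemma deals with points of a Cantor set that have little mass on one side.

**Lemma 5.1.** *Let $\nu$ be a Cantor copy of length $\lambda\le1$. Let $a\le b$ be the first generations whose cells have length at most $\varepsilon$ and $\varepsilon^2$, respectively. For $a\le l\le b$, let $A_l$ be the union of the first and last generation-$l$ cells of every generation-$a$ cell. Let $j_l$ be the least integer $j\ge l$ with $\lambda2^{-jq}\le\varepsilon^22^{-l}$.*

1. *If $a\le l<b$ and $t\in A_a\setminus A_{l+1}$, then $[t-\varepsilon,t]$ and $[t,t+\varepsilon]$ each have mass at least $2^{-l-1}$.*
2. *One has $j_b=b$. For $l<b$, one has $j_l>l$ and $2^{j_l}\le2(\lambda\varepsilon^{-2}2^l)^{1/q}$. Each $A_l$ contains at most $2^{a+1+j_l-l}$ cells of generation $j_l$.*
3. *There is a set of at most $C(1+\lambda^{1/q}\varepsilon^{-(p-1/p)})$ points such that every compact interval $I$ with none of them in its interior satisfies*
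$$
|I|\nu(I)\le2\varepsilon^2\min\{\nu(I^-),\nu(I^+)\}.\tag{5.2}
$$

*Proof.* In (1), the point $t$ lies between the first and last generation-$(l+1)$ cells of a cell of length at most $\varepsilon$. Assertion (2) follows from the minimality of $b$ and $j_l$.

For (3), select the generation-$b$ cells of $A_b$. For each $a\le l<b$, also select the generation-$j_l$ cells contained in $A_l\setminus A_{l+1}$. The selected cells are disjoint and cover the support of $\nu$. Our points are their endpoints.

An interval $I$ as in the statement either has mass zero or lies in a selected cell. In a cell of $A_b$ we have $|I|\le\varepsilon^2$, which gives (5.2). In any other selected cell, $|I|\nu(I)\le\varepsilon^22^{-l}$, and (1) gives (5.2).

By (2), the number of selected cells is at most
$$
2^{a+1}+2^{a+2}(\lambda\varepsilon^{-2})^{1/q}\sum_{l\ge a}2^{-l/p}\le2^{a+1}+C(\lambda\varepsilon^{-2}2^a)^{1/q}.
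$$
Here $2^a\le1+2(\lambda/\varepsilon)^\gamma\le3\varepsilon^{-\gamma}$. Since $\gamma=p/q$ and $(2+\gamma)/q=p-1/p$, the stated bound follows. ∎

To combine infinitely many scales, we use the weights $w_j=2^{-j^2}$. Suppose that each $\mu_j$ gives mass one to every dyadic interval of length $2^{-j}$, and that $I$ lies in a dyadic interval of length $\varepsilon$. Then
$$
|I|\sum_{j>k}w_j\mu_j(I)\le\varepsilon\sum_{j>k}2^{j-k}w_j\le\varepsilon w_k\sum_{i\ge1}2^{-2ki}\le\varepsilon^2w_k.\tag{5.3}
$$

**Theorem 5.1.** *There is a $(p,C)$-smooth norm on $\mathbb R^2$ such that $M_X(C\varepsilon)\le C\varepsilon^{-\max\{1,p-1/p\}}$ for all small dyadic $\varepsilon$.*

*Proof.* Put $\lambda_j=2^{-2qj}$ and $\mu=\sum_{j\ge1}w_j\mu_{j,\lambda_j}$. This measure is nonatomic and $1$-periodic. By (5.1), $\mu(I)\le C|I|^\gamma$ for $|I|\le2$. With $e(t)=(\cos\pi t,\sin\pi t)$, define
$$
\|x\|=\frac12\int_0^1|\det(e(z),x)|\,d\mu(z),\qquad f_\xi(x)=\frac12\int_{\xi-1}^{\xi}\det(e(z),x)\,d\mu(z).
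$$
The first formula is a norm, and periodicity gives
$$
\|e(t)\|-f_\xi(e(t))=\int_{[\xi,t]}|\sin\pi(t-z)|\,d\mu(z),\qquad|t-\xi|\le1,\tag{5.4}
$$
where $[\xi,t]$ is the segment between the two points. Thus $f_\xi$ norms the direction $e(\xi)$. The right side is at most $C|t-\xi|^p$, which proves smoothness.

Partition $[0,2]$ by the grid $\varepsilon\mathbb Z$ and by the points of Lemma 5.1(3) for all copies in $[0,2]$ that occur in the terms $j\le k$. The number of intervals is at most
$$
C\varepsilon^{-1}+C\sum_{j\le k}2^j\big(1+4^{-j}\varepsilon^{-(p-1/p)}\big)\le C\varepsilon^{-\max\{1,p-1/p\}}.
$$

Let $I=[t_0,t_1]$ be one of them, and put $\omega=\min\{\mu(I^-),\mu(I^+)\}$. Both $I^-$ and $I^+$ contain a dyadic interval of length $\varepsilon$, so $\omega\ge w_k$. Summing (5.2) with the weights $w_j$ and adding (5.3), we obtain $|I|\mu(I)\le3\varepsilon^2\omega$.

Choose $\xi\in I$ dividing $\mu(I)$ into equal parts. Then $[t_0-2\varepsilon,\xi]$ and $[\xi,t_1+2\varepsilon]$ each have mass at least $\omega/2$. The quantity (5.4) is therefore at least $\varepsilon\omega$ at $t=t_0-3\varepsilon$ and at $t=t_1+3\varepsilon$. On $I$ it is at most $3\pi\varepsilon^2\omega$.

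For $h=c\varepsilon\omega$ with $c$ small, the connected set $S(f_\xi,h)$ contains the direction $e(\xi)$ and omits those two directions. Its diameter is thus at most $C\varepsilon$. The arc corresponding to $I$ lies in $S(f_\xi,C\varepsilon h)$, and so it is a $C\varepsilon$-core. ∎

In higher dimensions we use Orlicz norms. Let $\mu$ be a nonatomic, locally finite measure on $[0,\infty)$ whose support contains $0$, and extend it to $\mathbb R$ by reflection. Put
$$
\psi(t)=\int_0^{|t|}(|t|-z)\,d\mu(z),\qquad B_X=\Big\{x\in\mathbb R^n:\sum_i\psi(x_i)\le\psi(1)\Big\}.
$$
The function $\psi$ is even, convex, of class $C^1$, and strictly increasing on $[0,\infty)$. Also $\|\cdot\|_\infty\le\|\cdot\|\le n\|\cdot\|_\infty$. All our examples satisfy
$$
c\le\psi(1)\le\psi'(1)\le C.\tag{5.5}
$$

For $u\in S_X$, let $\beta_u=\sum_i\psi'(u_i)u_i$, which lies in $[\psi(1),n\psi'(1)]$. Let $f_u(x)=\beta_u^{-1}\sum_i\psi'(u_i)x_i$. For $v\in S_X$,
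$$
1-f_u(v)=\frac1{\beta_u}\sum_i\Phi(u_i,v_i),\qquad\Phi(s,t)=\psi(t)-\psi(s)-\psi'(s)(t-s)=\int_{[s,t]}|t-z|\,d\mu(z).\tag{5.6}
$$
Hence $(u,f_u)$ is a norming pair. If $\mu(I)\le C|I|^\gamma$ for $|I|\le2$, then (5.5) and (5.6) show that $X$ is $(p,C)$-smooth. We shall also use
$$
\Phi(s,t)\le|I|\mu(I)\quad(s,t\in I),\qquad\Phi(s,t)\ge\varepsilon\min\{\mu[s-2\varepsilon,s],\mu[s,s+2\varepsilon]\}\quad(|t-s|\ge3\varepsilon).\tag{5.7}
$$

**Lemma 5.2.** *Suppose that every dyadic interval of length $\varepsilon$ has $\mu$-mass at least $w>0$. Suppose also that $[0,1]$ is partitioned into $m$ nondegenerate closed intervals with $|I|\mu(I)\le A\varepsilon^2w$. At most $2nm^d$ products of $n$ such intervals meet $S_X$. If $H$ is one of these boxes, $u\in H\cap S_X$, and $h=\varepsilon w/(2\beta_u)$, then*
$$
\operatorname{diam}S(f_u,h)\le6n\varepsilon,\qquad H\cap S_X\subset S(f_u,2nA\varepsilon h).
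$$
*In particular, $M_X(2n\max\{3,A\}\varepsilon)\le2^{n+1}nm^d$.*

*Proof.* Index the boxes by $\{1,\dots,m\}^n$. This set is a union of at most $nm^d$ diagonals parallel to $(1,\dots,1)$. Points in boxes two or more steps apart on a diagonal are strictly ordered in every coordinate. Hence at most two boxes on each diagonal meet $S_X$.

Every interval of length $2\varepsilon$ has mass at least $w$. By (5.6) and (5.7), each $v\in S(f_u,h)$ satisfies $|v_i-u_i|<3\varepsilon$ for all $i$. The same formulas give $1-f_u\le nA\varepsilon^2w/\beta_u$ on $H\cap S_X$. Sign changes cover the other orthants. ∎

**Theorem 5.2.** *For every $n\ge2$ and every small dyadic $\varepsilon$, there is a $(p,C)$-smooth norm on $\mathbb R^n$ with $M_X(C\varepsilon)\le C\varepsilon^{-d\max\{1,3/q\}}$.*

*Proof.* Take $\mu=\varepsilon\mu_{k,\lambda}$ on $[0,\infty)$, with $\lambda=\varepsilon^{1/\gamma}$. Then $\psi'(1)=1$ and $\psi(1)\ge1/4$. By (5.1), $\mu(I)\le C|I|^\gamma$ for $|I|\le2$.

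Let $j\ge0$ be least with $\varepsilon^q2^{-jq}\le\varepsilon^3$. Partition $[0,1]$ by the endpoints of the generation-$j$ cells of all copies. Each interval has mass zero or satisfies $|I|\mu(I)=\varepsilon\lambda2^{-jq}\le\varepsilon^3$. Their number is at most $C2^j/\varepsilon\le C\varepsilon^{-\max\{1,3/q\}}$. Apply Lemma 5.2 with $w=\varepsilon$ and $A=1$. ∎

For $n=3$ and $p>3/2$, a better norm concentrates most of the mass near the coordinate planes.

**Theorem 5.3.** *Let $3/2<p<2$. For every small dyadic $\varepsilon$, there is a $(p,C)$-smooth norm on $\mathbb R^3$ with $M_X(C\varepsilon)\le C\varepsilon^{-(2p-1)}$.*

*Proof.* Let $\nu$ be the Cantor copy on $[0,1/4]$, and use the notation of Lemma 5.1. Then $2^a$ is comparable to $\varepsilon^{-\gamma}$, and $2^b$ to $\varepsilon^{-2\gamma}$. Moreover,
$$
2^{j_l}\le C(\varepsilon^{-2}2^l)^{1/q},\qquad a\le l\le b.\tag{5.8}
$$
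Take $\mu=\nu+2^{-b}\mu_{k,\varepsilon^2}$ on $[0,\infty)$. Since $2\gamma>1$, both (5.5) and the estimate $\mu(I)\le C|I|^\gamma$ for $|I|\le2$ hold, the latter by (5.1). Thus the Orlicz norm is $(p,C)$-smooth.

For $a\le l\le b$, let $\Pi_l$ be the partition of $[0,1]$ determined by the endpoints of the generation-$j_l$ cells of $\nu$ and by the points $z$ and $z+\varepsilon^2$, $z\in\varepsilon\mathbb Z$. Every $I\in\Pi_l$ satisfies
$$
|I|\le\varepsilon,\qquad|I|\mu(I)\le\varepsilon^2(2^{-l}+2^{-b})\le2\varepsilon^22^{-l}.\tag{5.9}
$$

By symmetry it suffices to cover
$$
W=\{u\in S_X:0\le u_1,u_2\le u_3\}.
$$
On $W$ we have $\psi(u_3)\ge\psi(1)/3$, and hence $u_3\ge1/3$ by convexity. Every difference quotient of $\psi$ between $u_3$ and a point of $[0,1]$ is at least $\psi(u_3)/u_3\ge\psi(1)/3$. The equation of the sphere therefore gives
$$
\big||v_3|-u_3\big|\le C(|v_1-u_1|+|v_2-u_2|),\qquad u\in W,\ v\in S_X.\tag{5.10}
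$$

*The cores.* If $u\in W$ and $u_1,u_2\in A_a$, define the *type* of $u$ as the largest $l\le b$ for which $A_l$ contains $u_1$ or $u_2$. Call the remaining points of $W$ *exceptional*, and give them type $b$.

At a point of type $l$, both minima in (5.7) for $s=u_1$ and $s=u_2$ are at least $2^{-l-1}$. For $l<b$ this is Lemma 5.1(1). For $l=b$ it follows from the second summand of $\mu$.

Let $T$ be the set of points of type $l$ in a product of three intervals of $\Pi_l$, and suppose $u\in T$. Put $h=\varepsilon2^{-l-2}/\beta_u<1$. If $v\in S(f_u,h)$, then (5.6) and (5.7) give $|v_i-u_i|<3\varepsilon$ for $i=1,2$. By (5.10), $\big||v_3|-u_3\big|\le C\varepsilon$. Since $S(f_u,h)$ is connected and $u_3\ge1/3$, the coordinate $v_3$ stays positive on it. Thus its diameter is at most $C\varepsilon$. By (5.6), (5.7) and (5.9), $T\subset S(f_u,C\varepsilon h)$. So $T$ is a $C\varepsilon$-core.

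*The count.* Fix the first two intervals of a box. By (5.9) and (5.10), $u_3$ then ranges over a subinterval of $[1/3,1]$ of length at most $C\varepsilon$. This leaves at most $C$ choices for the third interval. It remains to count pairs of intervals.

Each component of $A_l$ has length at most $\varepsilon$. Hence at most $C2^{j_l}$ intervals of $\Pi_l$ meet $A_a$, and at most $C2^{a+j_l-l}$ meet $A_l$. By (5.8) and $q>2$, the nonexceptional points require at most
$$
C\sum_{l=a}^b2^{a+2j_l-l}\le C\varepsilon^{-4/q}2^a\sum_{l\ge a}2^{-l(1-2/q)}\le C\varepsilon^{-4/q}2^{2a/q}\le C\varepsilon^{-2(p-1/p)}
$$
pairs. This is at most $C\varepsilon^{-(2p-1)}$, because $p\le2$.

The partition $\Pi_b$ has at most $C(2^b+\varepsilon^{-1})\le C\varepsilon^{-2\gamma}$ intervals. At most $C(2^a+\varepsilon^{-1})\le C\varepsilon^{-1}$ of them meet the complement of $A_a$. So the exceptional points require at most $C\varepsilon^{-1-2\gamma}=C\varepsilon^{-(2p-1)}$ pairs. ∎

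## 6. Sharp exponents and optimal renorming

The preceding bounds match. We state the resulting theorem and then remove the restriction on smoothness.

**Theorem 6.1.** *Let $n\ge2$ and $1<p\le2$, and let $\kappa=\kappa(n,p)$ be given by (1.1).*

1. *For every $K>0$ there are $c,\eta_0>0$, depending only on $n,p,K$, such that every $(p,K)$-smooth $n$-dimensional space satisfies $N_X^\pm(\eta)\ge c\eta^{-\kappa}$ for $0<\eta\le\eta_0$.*
2. *There are $K_0,C,\eta_1>0$, depending only on $n,p$, such that for every $0<\eta\le\eta_1$ some $(p,K_0)$-smooth $n$-dimensional space satisfies $N_X^\pm(\eta)\le C\eta^{-\kappa}$. The pieces may be normlinear, or norm-corrected axial with $\theta>0$.*

*If $n=2$ or $p=2$, then (1) also holds for $\widetilde N_X^\pm$, and the space in (2) can be chosen independently of $\eta$.*

*Proof.* If $n=2$ or $p=2$, then $\kappa=d\max\{1,p-1/p\}$, and Theorem 4.1 gives (1) for $\widetilde N_X^\pm$. The other cases of (1) follow from Theorem 4.2.

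For (2) we estimate $M_X$. When $p=2$, take the Euclidean norm, for which $1-\langle u,v\rangle=\|u-v\|^2/2$ on $S_X$. The choice $h=\varepsilon^2/8$ shows that each spherical ball of radius $\varepsilon^{3/2}/2$ is an $\varepsilon$-core. Thus $M_X(\varepsilon)\le C\varepsilon^{-3d/2}$.

When $p<2$, use Theorem 5.1 for $n=2$, Theorem 5.3 for $n=3$ and $p>3/2$, and Theorem 5.2 otherwise. In each case choose a dyadic $\varepsilon$ comparable to $\eta$ and apply Lemma 3.1. ∎

**Corollary 6.1.** *Fix $n\ge2$ and $1<p\le2$. There exist $K$ and $C$ such that, for every small $\eta$, some $(p,K)$-smooth $n$-dimensional space satisfies $N_X^\pm(\eta)\le C\eta^{-(n-1)}$, if and only if*
$$
p\le\frac{1+\sqrt5}2\quad(n=2),\qquad p\le\frac32\quad(n\ge3).
$$

*Proof.* These are precisely the conditions under which $\kappa(n,p)=n-1$. ∎

Once no power-type bound is imposed, a single norm attains the least possible order at every scale.

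**Theorem 6.2.** *For every $n\ge2$ there is a smooth, strictly convex norm on $\mathbb R^n$ such that*
$$
c\eta^{-(n-1)}\le\widetilde N_X^\pm(\eta)\le N_X^\pm(\eta)\le C\eta^{-(n-1)}\tag{6.1}
$$
*for all small $\eta$. Every norm on $\mathbb R^n$ is a limit, uniformly on bounded sets, of strictly convex norms satisfying (6.1), with constants depending on the approximating norm.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, take the natural probability measure on a Cantor set in $[0,1]$ whose $2^i$ cells of generation $i$ have length $2^{-10i^2}$. Let $\mu_j$ be the sum of its affine copies on $[z,z+2^{-40j^2}]$, $z\in2^{-j}\mathbb Z$. Put $\mu=\sum_{j\ge1}w_j\mu_j$ on $[0,\infty)$, with $w_j=2^{-j^2}$. This measure is nonatomic and has full support. Its Orlicz norm is therefore smooth and strictly convex.

For $\varepsilon=2^{-k}$, partition $[0,1]$ by $\varepsilon\mathbb Z$ and, for each $j\le k$, by the endpoints of the cells of generation $i=\max\{0,k-2j\}$ in the copies forming $\mu_j$. The number of intervals is at most
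$$
2^k+C\sum_{j\le k}2^j(1+2^{k-2j})\le C/\varepsilon .
$$
Each of these cells has length
$$
2^{-10(i^2+4j^2)}\le2^{-5(i+2j)^2}\le2^{-5k^2}\le\varepsilon^2w_k .
$$
An interval $I$ of the partition either lies in such a cell or has $\mu_j(I)=0$ for all $j\le k$. In the first case $|I|\mu(I)\le\mu[0,1]\,\varepsilon^2w_k$. In the second case (5.3) applies. Lemmas 5.2 and 3.1, with $w=w_k$, prove (6.1).

For density it suffices to treat $\|\cdot\|'=\|\cdot\|_0+\delta\|\cdot\|$, where $\delta>0$ and $\|\cdot\|_0=\max_rg_r$ is a polyhedral norm. This norm is strictly convex. Intersect each set $H\cap S_X$ from Lemma 5.2, and each of its reflections, with each of the finitely many cones $\{g_r=\|\cdot\|_0\}$. If the intersection $T$ is nonempty, choose $u\in T$ and put $f'=g_r+\delta f_u$. Then
$$
\|x\|'-f'(x)\ge\delta(\|x\|-f_u(x)),\qquad\forall x\in X,
$$
with equality on $T$. In particular, $f'$ has norm one for the new norm.

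Take $h$ from Lemma 5.2 and put $h'=\delta h/\max_{S_X}\|\cdot\|'$. Under radial projection, the new set $S(f',h')$ is carried into $S(f_u,h)$, and $T$ is carried into $S(f',C\varepsilon h')$. By (F1), the projection of $T$ is a $C\varepsilon$-core for the new norm. There are at most $C\varepsilon^{-d}$ such sets, and Lemma 3.1 applies. ∎

## 7. Relation to Earlier Work and Discussion

We now separate what is taken from earlier work from what is proved here. The proofs above use none of the cited approximation theorems.

The axial generators, the norm correction and the neighbourhoods $D_\eta$ are those of García-Castaño and Melguizo-Padial [1]; directional fineness originates in their paper [2]. Finite relative approximation by uncorrected generators is [1, Theorems 7.1 and 7.2]. Finite separation by corrected generators is [1, Corollary 5.1], and Definition 2.2 quantifies that statement at both levels. None of these results bounds the number of pieces. Our lower bounds include the uncorrected pieces as the case $\tau=1$. Our upper bounds use the correction. They do not need continuity or boundedness of the radial profile, and Lemma 3.1 does not use compactness of the set of directions.

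Zaffaroni [3, Theorem 4.2] proved normlinear separation in Banach spaces with a locally uniformly rotund norm. In [2], directional fineness of Bishop–Phelps cones is characterized by property (G), which is strict convexity in finite dimensions. Both results are qualitative. Theorem 6.1 shows that, after optimizing over norms of prescribed smoothness, the additional transverse term of the axial functions does not improve the order of the count over normlinear functions.

Covering a convex surface by caps underlies approximation by polytopes. The work of Dudley [4] and of Bronshtein and Ivanov [5] gives the worst-case order $\eta^{-d/2}$, which is attained by the Euclidean ball. Gruber [6] obtained asymptotic formulas for smooth bodies. Gaubert, McEneaney and Qu [7] transferred them to maxima of quadratic functions through Bregman distances, which also appear in (5.6). In those problems the depth of a cap is prescribed. For a core, the depth is a fixed fraction of the depth of a slice of small diameter. Flat regions therefore help only if the surface bends nearby, as the contrast between Remark 4.1 and Theorem 6.2 shows.

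Links between approximation or growth exponents and the fractal dimension of parts of a convex boundary appear in Schneider and Wieacker [8] and in Berck, Bernig and Vernicos [9]. Estimate (2.2) is a form of the duality between smoothness and convexity due to Lindenstrauss [10]. The Whitney-type covering and the Crofton-type average in Theorem 4.2 are classical devices. To our knowledge, the exponents (1.1), the thresholds in Corollary 6.1 and the extremal norms are new.

## 8. Conclusions

For norm-corrected axial and normlinear pieces in finite dimensions, the best worst-case count under a fixed, sufficiently large smoothness constant of power type $p$ has order $\eta^{-\kappa(n,p)}$. The exponent is the same for radiant and co-radiant sets, and it takes different forms in dimensions two, three and at least four. Without a power-type restriction, a dense set of norms attains the least possible order $\eta^{-(n-1)}$.

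Two questions remain for $n\ge3$ and $p<2$. We have not shown that one $p$-smooth norm attains the order $\eta^{-\kappa(n,p)}$ at all scales simultaneously. For generators that are not axial, we have proved only the lower exponent $(n-1)\max\{1,p-1/p\}$, which is smaller than $\kappa(n,p)$ when $3/2<p<2$.
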